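# Beyond strong coherence: admissibility and linear uniform improvements of closed testing for independent $p$-values

Claude

*Autonomous unpublished manuscript*

A strongly coherent confidence envelope cannot be improved by logical deduction. For a fixed number $m$ of independent $p$-values, we study when it cannot be improved at all, and how much may be lost otherwise. When the alternatives are arbitrary absolutely continuous laws, we prove that an envelope is admissible if and only if it is *saturated*, a condition on its error probabilities given the non-null $p$-values. This settles, for that model, a problem left open by Goeman et al. (2021). Closed testing with exact sum tests is saturated, whereas closed Simes testing is not saturated for $m\ge4$.

The loss can be linear in $m$. For $\alpha<1/2$, the Simes envelope can be combined with a second envelope, run at a data-driven level, without splitting $\alpha$. Under dense Gaussian signal of fixed strength, this gives a uniform improvement that exceeds the true number of false discoveries by $o(m)$ on all top-$k$ sets, and gains a linear number of discoveries. If the alternatives are known to be Gaussian shifts, an equally accurate uniform improvement exists for *every* symmetric monotone envelope that certifies two discoveries with probability tending to one. For weak localized signal, it lowers the bound on a false discovery proportion from nearly one to nearly zero.

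## 1 Introduction

### 1.1 Motivations

A confidence envelope bounds the number of false discoveries in all sets of hypotheses at once, so that a set may be chosen after seeing the data. Périer et al. (2026) identified the envelopes that no interpolation can improve. They called them *strongly coherent* and showed that they are exactly the closed testing procedures. The question behind their work is that of admissibility: when is there no valid envelope that is always as small, and sometimes smaller?

Goeman et al. (2021) proved that closed testing with admissible local tests is admissible, in a sense that compares procedures over all families of hypotheses simultaneously. They left open the case of one fixed family, which is the situation of any given data analysis. One might expect the difference to be minor. We show that, for independent $p$-values, it can amount to nearly all of the true discoveries.

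1. **A characterization** (Theorem 3.3). With unrestricted alternatives, an envelope is admissible if and only if it is saturated. One application of an explicit operator turns any envelope into an admissible improvement of it.
2. **A uniform improvement of closed Simes testing** (Theorem 4.2). For $\alpha<1/2$, this procedure certifies from its own output that a part $\hat\varepsilon$ of its level is unused. That part can be spent on any other envelope. No assumption on the alternatives is needed.
3. **A uniform improvement of symmetric monotone envelopes** (Theorem 4.5). Under a tail condition on the alternatives, every such envelope can absorb a second one once it has certified a few discoveries. For Gaussian shifts, two discoveries suffice.

Theorem 4.8 shows that, under dense Gaussian signal, the last two constructions are accurate to first order and can gain a linear number of discoveries. The second envelope used there is a local envelope of the kind proposed by Périer et al. (2026).

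### 1.2 Model and notations

We write $[m]=\{1,\dots,m\}$, and $\wedge,\vee$ for minimum and maximum. We observe independent $p$-values $p=(p_1,\dots,p_m)\in(0,1)^m$. Those indexed by the set $\mathcal H_0$ of true nulls are uniform. Each of the others has its own distribution function, taken in a class $\mathcal F$. Two classes play a special role.

- In the **unrestricted model**, $\mathcal F$ contains all non-uniform absolutely continuous laws.
- In the **Gaussian model**, $\mathcal F$ consists of the functions $F_\theta(t)=\Phi(\Phi^{-1}(t)+\theta)$ for $\theta>0$, where $\Phi$ is the standard normal distribution function.

We set $m_0=|\mathcal H_0|$, $V(S)=|S\cap\mathcal H_0|$, $p_A=(p_i)_{i\in A}$ and $N_A(t)=|\{i\in A:p_i\le t\}|$. The $j$-th smallest entry of $p_A$ is $p_{(j:A)}$.

An *envelope* is a measurable map $p\mapsto\hat V_p$ with $\hat V_p(S)\in\{0,\dots,|S|\}$ for all $S\subseteq[m]$. We usually omit $p$, and write $\hat d(S)=|S|-\hat V(S)$ for the number of certified discoveries. The envelope is *correct* if $V(S)\le\hat V(S)$ for all $S$, and it *errs* otherwise. It has *level* $\alpha$ in a model if it errs with probability at most $\alpha$ under each law of that model. When no model is named, the unrestricted one is meant. Throughout, $\alpha\in(0,1)$ is fixed.

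An envelope $\hat V$ of level $\alpha$ is *admissible* if every envelope $\hat V'\le\hat V$ of level $\alpha$ equals $\hat V$ almost everywhere. An envelope is *monotone* if each $\hat V_p(S)$ is nondecreasing in $p$. It is *symmetric* if it is unchanged when the same relabelling is applied to $p$ and to $S$.

## 2 Literature review

### 2.1 Strong coherence and closed testing

Call $A\subseteq[m]$ *compatible* with $\hat V$ if $|A\cap S|\le\hat V(S)$ for all $S$. Let $\psi_A(p)=0$ if $A$ is compatible and $\psi_A(p)=1$ otherwise. Then $\psi_\varnothing=0$, $\psi_A\le\psi_B$ for $A\subseteq B$, and $\hat V$ errs if and only if $\psi_{\mathcal H_0}=1$.

Building on Blanchard et al. (2020), Périer et al. (2026) define
$$\mathrm{op}_{\rm JER}(\hat V)(S)=\max\{|A\cap S|:\psi_A=0\}\le\hat V(S),$$
and call $\hat V$ strongly coherent when equality holds. Tran et al. (2026) independently introduced the same notion.

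If $\mathcal B$ is a nonempty family of sets, the envelope $S\mapsto\max_{A\in\mathcal B}|A\cap S|$ is strongly coherent. Indeed, taking $S=A$ in the definition shows that its compatible sets are the subsets of members of $\mathcal B$. In particular, local tests $(\varphi_A)$ with $\varphi_\varnothing=0$ define the closed testing envelope (Goeman and Solari, 2011)
$$\hat V^{\rm CT}(S)=\max\{|A\cap S|:\varphi_A=0\},\qquad\text{for which}\quad\psi_A=\min_{B\supseteq A}\varphi_B.\tag{1}$$

### 2.2 Discussion on admissibility

Goeman et al. (2021) observe that the tests $\psi_A$ in (1) may leave part of the level unused. They exploit this in an example with a restricted parameter space. They then state as an open problem the relation between their notion of admissibility and admissibility for a fixed family (end of Section 7 in the arXiv version of February 2019).

Clerico et al. (2026) characterize admissibility for a fixed family when the data are arbitrarily dependent e-values. They point out that their results for dominated models, such as ours, presuppose knowing which closed testing procedures are admissible.

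Several of our tools have precedents. Testing the hypothesis "$\mathcal H_0=A$" is the partitioning principle of Finner and Strassburger (2002). Spending a conditional error probability is the idea of Müller and Schäfer (2004) for adaptive designs, and of Fithian and Lei (2022) for the false discovery rate. Enlarging a test whose size is attained only at infinite parameter values goes back to Berger (1989); see Perlman and Wu (1999) for a critique. We know of no earlier result in which closed testing with exact local tests is uniformly improved by a linear number of discoveries.

### 2.3 The Simes envelope and the local DKW envelope

The Simes test rejects $A\neq\varnothing$ when $p_{(j:A)}\le j\alpha/|A|$ for some $j$. Equivalently, it rejects when $N_A(t)\ge|A|t/\alpha$ for some $t>0$, and such a $t$ is at most $\alpha$. We write $\hat V^{\rm Si}$ and $\hat d^{\rm Si}$ for the resulting closed testing bounds. After a preprocessing of cost $O(m\log m)$, each value is computed in linear time (Goeman et al., 2019).

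We use the identity of Simes (1986) in the following form. If $N$ counts $j$ independent uniform points of $(0,\tau]$, and $c>0$ satisfies $c\tau\ge j$, then
$$\mathbb P\big(\exists t\in(0,\tau]:N(t)\ge ct\big)=\frac{j}{c\tau}.\tag{2}$$
In particular, every Simes test has size exactly $\alpha$.

Next, fix a partition $R_1,\dots,R_K$ of $[m]$ into regions of sizes $m_1,\dots,m_K$. For $0<\varepsilon\le1/2$, let $\lambda=\sqrt{\log(K/\varepsilon)/2}$ and
$$\zeta_k=\min_{0\le s<1}\frac{m_k-N_{R_k}(s)+\lambda\sqrt{m_k}}{1-s}.$$
Define
$$W^{\rm loc}_\varepsilon(S)=|S|\wedge\Big\lfloor\sum_{k=1}^K\min_{0\le t\le1}\big(|\{i\in S\cap R_k:p_i>t\}|+\zeta_kt+\lambda\sqrt{m_k}\big)\Big\rfloor,\tag{3}$$
and $W_0^{\rm loc}(S)=|S|$. This is a simplified version of the local envelope of Périer et al. (2026). It is nonincreasing in $\varepsilon$.

It also has level $\varepsilon$. By the one-sided DKW inequality (Massart, 1990) and a union bound, with probability at least $1-\varepsilon$,
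$$N_{R_k\cap\mathcal H_0}(t)\le V(R_k)\,t+\lambda\sqrt{m_k}\qquad\text{for all }k\text{ and }t.$$
On this event $V(R_k)\le\zeta_k$, so each summand in (3) bounds $V(S\cap R_k)$.

Durand et al. (2020) combine a Simes bound with a DKW bound by splitting $\alpha$ between them. Such a hybrid is sometimes worse than the Simes bound at level $\alpha$. The combinations of Section 4 are never worse than the envelope they start from.

## 3 Saturation and admissibility

### 3.1 The saturation operator

This section works in the unrestricted model. For $A\subseteq[m]$, write $p=(u,q)$ with $u=p_A$ and $q=p_{A^c}$, and set
$$e_A(q)=\int_{(0,1)^A}\psi_A(u,q)\,du.$$
This is the error probability given the non-null $p$-values, when $\mathcal H_0=A$.

**Lemma 3.1.** *An envelope has level $\alpha$ if and only if $e_A\le\alpha$ almost everywhere for all $A$. For a monotone envelope, the inequality then holds everywhere.*

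*Proof.* Sufficiency follows by integrating over $q$. Conversely, take the non-null $p$-values uniform on small intervals. The average of $e_A$ over each small cube is then at most $\alpha$, and Lebesgue's differentiation theorem applies. For a monotone envelope $e_A$ is nonincreasing, so $e_A(q)>\alpha$ would imply $e_A>\alpha$ on the whole box below $q$. ∎

A second constraint on $e_A$ is logical: $A$ can be excluded only if all its supersets are. Put
$$\psi_A^+=\min_{j\notin A}\psi_{A\cup\{j\}},\qquad e_A^+(q)=\int\psi^+_A(u,q)\,du,$$
with $\psi^+_{[m]}=1$. Every envelope of level $\alpha$ satisfies $e_A\le\alpha\wedge e_A^+$ almost everywhere.

**Definition 3.2.** An envelope is *saturated* if, almost everywhere, it is strongly coherent and
$$e_A=\alpha\wedge e_A^+\qquad\text{for all }A\neq\varnothing.$$

We now build a saturated envelope from any $\hat V$ of level $\alpha$. We define tests $\chi_A$ for nonempty $A$ by decreasing cardinality. Let $\chi_A^+=\min_{j\notin A}\chi_{A\cup\{j\}}$, with $\chi^+_{[m]}=1$, and for $c\in[0,1]$ let
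$$\chi_{A,c}=\psi_A\vee\Big(\chi_A^+\,\mathbf 1\big\{\max_{i\in A}p_i\le c\big\}\Big).$$
The function $h_A(c,q)=\int\chi_{A,c}(u,q)\,du$ is continuous and nondecreasing in $c$, with $h_A(0,q)=e_A(q)$.

Let $c_A(q)$ be the largest $c$ such that $h_A(c,q)\le\alpha$, and set $c_A(q)=0$ on the null set where there is none. This function is measurable, since $\{c_A\ge c\}=\{h_A(c,\cdot)\le\alpha\}$ for $c>0$. Finally, set $\chi_A(u,q)=\chi_{A,c_A(q)}(u,q)$, $\chi_\varnothing=0$, and
$$\mathrm{op}_{\rm SAT}(\hat V)(S)=\max\{|A\cap S|:\chi_A=0\}.$$

**Theorem 3.3.** *In the unrestricted model, an envelope of level $\alpha$ is admissible if and only if it is saturated. For every $\hat V$ of level $\alpha$, the envelope $\mathrm{op}_{\rm SAT}(\hat V)$ has level $\alpha$, is admissible, and satisfies*
$$\mathrm{op}_{\rm SAT}(\hat V)\le\mathrm{op}_{\rm JER}(\hat V)\le\hat V.$$

*Proof.* Assume that $\hat V$ is saturated, and let $\hat V'\le\hat V$ have level $\alpha$. Its tests satisfy $\psi'_A\ge\psi_A$. We show by decreasing induction on $|A|\ge1$ that $\psi'_A=\psi_A$ almost everywhere. If this holds for all larger sets, then $\psi_A'\le\psi_A^+$. Lemma 3.1 then gives
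$$e'_A\le\alpha\wedge e_A^+=e_A.$$
Together with $\psi'_A\ge\psi_A$, this forces equality. Consequently $\hat V'\ge\mathrm{op}_{\rm JER}(\hat V')=\mathrm{op}_{\rm JER}(\hat V)=\hat V$ almost everywhere, and $\hat V$ is admissible.

Now let $\hat V$ be any envelope of level $\alpha$. Since $\chi_B\ge\psi_B$ for all $B$, we have $\psi_A\le\psi_A^+\le\chi_A^+$, hence
$$\psi_A\le\chi_A\le\chi_A^+.$$
The first inequality gives $\mathrm{op}_{\rm SAT}(\hat V)\le\mathrm{op}_{\rm JER}(\hat V)$. The second shows that $\{A:\chi_A=0\}$ is closed under taking subsets. It is therefore the family of sets compatible with the strongly coherent envelope $\mathrm{op}_{\rm SAT}(\hat V)$.

Moreover $h_A(1,q)=\int\chi_A^+(u,q)\,du$. By continuity of $h_A$ in $c$,
$$\int\chi_A(u,q)\,du=\alpha\wedge\int\chi_A^+(u,q)\,du\quad\text{for almost all }q.$$
Thus $\mathrm{op}_{\rm SAT}(\hat V)$ has level $\alpha$ and is saturated, hence admissible. If $\hat V$ is itself admissible, it equals $\mathrm{op}_{\rm SAT}(\hat V)$ almost everywhere, and so it is saturated. ∎

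### 3.2 Which closed testing procedures are admissible?

Call local tests *exact* if, for $A\neq\varnothing$, $\varphi_A=\mathbf 1\{p_A\in C_A\}$ with $C_A$ of volume $\alpha$. Such tests give an admissible procedure in the sense of Goeman et al. (2021). For a fixed family, one more condition is needed. Let
$$D_A(q)=\{u\in(0,1)^A:\varphi_B(u,q)=1\text{ for all }B\supsetneq A\}.$$

**Corollary 3.4.** *Closed testing with exact local tests is admissible in the unrestricted model if and only if, for all $A\ne\varnothing$ and almost all $q$, one of the sets $C_A$ and $D_A(q)$ contains the other up to a null set.*

*Proof.* By (1), saturation means $\mathrm{vol}(C_A\cap D_A(q))=\mathrm{vol}(C_A)\wedge\mathrm{vol}(D_A(q))$. ∎

**Proposition 3.5.** *Consider exact local tests in the unrestricted model.*

1. *If $C_A=\{\sum_{i\in A}g_i(p_i)\ge b_A\}$, with real functions $g_i$ not depending on $A$, then $\hat V^{\rm CT}$ is admissible. This covers the Fisher and Stouffer combinations.*
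2. *Let $m=n+1$. Suppose that $[m]$ is rejected when $p_{(j:[m])}\le s_j$ for some $j$, and $[n]$ when $p_{(j:[n])}\le t_j$ for some $j$, where both sequences are strictly increasing in $(0,1)$. If $\hat V^{\rm CT}$ is admissible, then either $t_j\ge s_{j+1}$ for all $j$, or there is $r\in[n]$ such that $t_j=s_j$ for $j<r$ and $t_j=s_{j+1}$ for $j>r$.*
3. *$\hat V^{\rm Si}$ is admissible if and only if $m\le3$.*

The proof is in Appendix A.1. The next result may explain why the inadmissibility of the Simes envelope is easy to miss.

**Proposition 3.6.** *A monotone envelope $\hat V'\le\hat V^{\rm Si}$ of level $\alpha$ equals $\hat V^{\rm Si}$ almost everywhere.*

*Proof.* For $A\neq\varnothing$, let $f_A(u)=\sup_q\psi'_A(u,q)$. This is the increasing limit of $\psi'_A(u,q)$ as $q\downarrow0$, so $\int f_A\le\alpha$ by Lemma 3.1.

When all entries of $q$ are below $\alpha/m$, the Simes tests reject every strict superset of $A$. Hence $f_A\ge\varphi_A$ almost everywhere, and equality follows because $\varphi_A$ has size $\alpha$. Therefore
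$$\psi_A'\le\min_{B\supseteq A}\psi'_B\le\min_{B\supseteq A}\varphi_B$$
almost everywhere, which gives $\hat V'\ge\mathrm{op}_{\rm JER}(\hat V')\ge\hat V^{\rm Si}$. ∎

## 4 Spending the unused level: linear uniform improvements of closed testing

The operator $\mathrm{op}_{\rm SAT}$ visits all $2^m$ sets, and it gives no indication of the size of the gain. The constructions below are explicit. In both, the discoveries certified by an envelope are used as evidence that it has not spent all of its level.

### 4.1 The Simes envelope, with unrestricted alternatives

Non-null $p$-values that are not too small make closed Simes testing conservative.

**Lemma 4.1.** *Let $\alpha<1/2$, and let $A,B$ be disjoint sets of sizes $n,k\ge1$. Fix $p_B$, with all entries larger than*
$$\alpha\wedge\frac{2(k+1)\alpha}{n+k}.\tag{4}$$
*If $p_A$ is uniform on $(0,1)^A$, the Simes tests of $A$ and of $A\cup B$ both reject with probability at most*
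$$\alpha-(1-2\alpha)\,\frac{\alpha k}{n+k}.$$

The proof is in Appendix A.2. The threshold (4) can be far below $\alpha$, which is essential because the Simes envelope certifies nothing among $p$-values above $\alpha$.

Let $M=|\{i:p_i>\alpha\}|$, and define
$$T_k=\Big\{i:p_i>\frac{2(k+1)\alpha}{M+1}\Big\},\qquad\hat k=\max\{k\ge0:\hat d^{\rm Si}(T_k)\ge k\},\qquad\hat\varepsilon=(1-2\alpha)\,\frac{\alpha\hat k}{m}.$$
The map $k\mapsto\hat d^{\rm Si}(T_k)-k$ is decreasing, so bisection finds $\hat\varepsilon$ in time $O(m\log m)$.

**Theorem 4.2.** *Let $\alpha<1/2$. Let $(W_\varepsilon)_{0\le\varepsilon\le\alpha}$ be envelopes, nonincreasing in $\varepsilon$, such that $W_\varepsilon$ has level $\varepsilon$ in the unrestricted model. Then*
$$\hat V^{\rm Si+}=\hat V^{\rm Si}\wedge W_{\hat\varepsilon}$$
*has level $\alpha$ in the unrestricted model.*

*Proof.* Let $A=\mathcal H_0$ and $n=|A|$. No error is possible if $n=0$, so assume $n\ge1$, and condition on $q=p_{A^c}$. Let $k^*$ be the largest $k\ge0$ such that at least $k$ entries of $q$ exceed (4). Let $\varepsilon^*=(1-2\alpha)\alpha k^*/m$. Both depend on $q$ only, and $n+k^*\le m$. By (1) and Lemma 4.1, or by (2) if $k^*=0$, the envelope $\hat V^{\rm Si}$ errs with conditional probability at most $\alpha-\varepsilon^*$.

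We claim that $\hat k\le k^*$ whenever $\hat V^{\rm Si}$ is correct. Write $k=\hat k$.

- If $n+k\le M$, at least $M-n\ge k$ non-null $p$-values exceed $\alpha$.
- If $n+k\ge M+1$, correctness implies that $T_k$ contains at least $k$ non-nulls. Their $p$-values exceed $2(k+1)\alpha/(M+1)\ge2(k+1)\alpha/(n+k)$.

In both cases at least $k$ entries of $q$ exceed (4), which proves the claim.

Thus $W_{\hat\varepsilon}\ge W_{\varepsilon^*}$ whenever $\hat V^{\rm Si}$ is correct. So $\hat V^{\rm Si+}$ errs only if $\hat V^{\rm Si}$ or $W_{\varepsilon^*}$ errs. Apply Lemma 3.1 to each of the finitely many possible values of $\varepsilon^*$. For almost all $q$, the second event has conditional probability at most $\varepsilon^*$. The total is at most $\alpha$. ∎

**Remark 4.3.** The same argument reaches individual hypotheses. Let $\varepsilon_1=(1-2\alpha)\alpha/m$ and $\hat n=W_{\varepsilon_1}([m])$. When $\hat k\ge1$, one may report $\hat V^{\rm Si}\wedge W_{\varepsilon_1}$ and also declare non-null every $i$ with $p_i\le\alpha/(\hat n+1)$. When $\hat k=0$, one reports $\hat V^{\rm Si}$.

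To see that the level is $\alpha$, suppose first that no entry of $q$ exceeds (4) with $k=1$. Then $\hat k\geq1$ already implies an error of $\hat V^{\rm Si}$. Otherwise, let $B$ consist of one such entry. If $W_{\varepsilon_1}$ is correct, a wrong declaration requires a null $p$-value at most $\alpha/(n+1)$, and then both tests of Lemma 4.1 reject. The error probability is again at most $(\alpha-\varepsilon_1)+\varepsilon_1$.

### 4.2 All symmetric monotone envelopes, under a tail condition

By Proposition 3.5, closed Fisher testing cannot be improved in the unrestricted model. This changes once something is known about the alternatives. Put
$$\eta=\frac{1-\alpha}{4m}.$$

**Lemma 4.4.** *Let $\hat V$ be symmetric, monotone and of level $\alpha$ in the unrestricted model. If some entry of $q$ exceeds $1-\eta$, then $e_A(q)\le\alpha(1-2\eta)$.*

*Proof.* Let $q_j>1-\eta$ and $B=A\cup\{j\}$. The function $f=\psi_B(\cdot,q_{B^c})$ on $(0,1)^B$ is symmetric, nonincreasing and $\{0,1\}$-valued. Its mean $a$ is at most $\alpha$ by Lemma 3.1.

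Let $Y=\int_0^1f(U,x)\,dx$, where $U$ is uniform on $(0,1)^A$ and $x$ is the coordinate $j$. Then $\mathbb EY=a$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) bounds the variance of $f$ by the sum, over coordinates, of its expected conditional variance given the other coordinates. By symmetry,
$$a(1-a)\le m\,\mathbb E[Y(1-Y)].$$
Hence $\mathbb EY^2\le a-a(1-a)/m\le\alpha(1-4\eta)$, because the middle expression increases with $a$.

If $\psi_A(U,q)=1$, then $f(U,q_j)=1$, and so $Y\ge1-\eta$. Markov's inequality gives
$$e_A(q)\le\frac{\mathbb EY^2}{(1-\eta)^2}\le\alpha\,\frac{1-4\eta}{1-2\eta}\le\alpha(1-2\eta).\qquad∎$$

A non-null $p$-value close to $1$ cannot be recognized from the data. The next theorem only requires that such a value be likely enough whenever several non-null $p$-values are likely to exceed a threshold $\tau$.

**Theorem 4.5.** *Suppose that $\tau\in(0,1)$, $\kappa\in(0,1]$ and an integer $r\ge1$ satisfy*
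$$1-F(1-\eta)\ge\kappa\,(1-F(\tau))^r\qquad\text{for all }F\in\mathcal F.\tag{5}$$
*Let $\hat V$ be symmetric, monotone and of level $\alpha$, and let $W$ be any envelope of level $\varepsilon=2\alpha\eta\kappa/m^r$, both in the unrestricted model. Then*
$$\hat V^+=\begin{cases}\hat V\wedge W&\text{if }\hat d(\{i:p_i>\tau\})\ge r,\\ \hat V&\text{otherwise,}\end{cases}$$
*has level $\alpha$ in the model with alternatives $\mathcal F$.*

*Proof.* Let $L$ be the event that some non-null $p$-value exceeds $1-\eta$. Let $T$ be the event that at least $r$ non-null $p$-values exceed $\tau$. By Lemmas 3.1 and 4.4,
$$\mathbb P(\hat V\text{ errs})\le\alpha-2\alpha\eta\,\mathbb P(L).$$

If $\hat V$ is correct and $\hat V^+$ errs, then $T$ occurs and $W$ errs. Since $T$ depends only on the non-null $p$-values, Lemma 3.1 bounds the probability of this by $\varepsilon\,\mathbb P(T)$.

Let $b=\max_{i\notin\mathcal H_0}\mathbb P(p_i>\tau)$, with $b=0$ if all hypotheses are null. A union bound gives $\mathbb P(T)\le m^rb^r$, and (5) gives $\mathbb P(L)\ge\kappa b^r$. Therefore $\varepsilon\,\mathbb P(T)\le2\alpha\eta\,\mathbb P(L)$, and the total error probability is at most $\alpha$. ∎

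**Corollary 4.6.** *In the Gaussian model, Theorem 4.5 applies for every $\tau\le1/2$, with $r=2$ and $\kappa=(\tau\eta)^4$. It suffices that the symmetric monotone envelope $\hat V$ have level $\alpha$ in the Gaussian model.*

*Proof.* Let $\mathcal H_0=A$, and give all non-nulls the shift $\theta$. Monotonicity gives
$$e_A(q)\,\mathbb P(p_j\le q_j\text{ for all }j\notin A)\le\alpha.$$
Letting $\theta\to\infty$ shows that $\hat V$ has level $\alpha$ in the unrestricted model.

For a standard normal $Z$, the Cauchy–Schwarz inequality gives
$$\Phi(x+\Delta)^2=\big(\mathbb E[e^{-\Delta Z-\Delta^2/2}\mathbf 1\{Z\le x\}]\big)^2\le e^{\Delta^2}\Phi(x).$$
Let $y=\Phi^{-1}(1-\tau)\ge0$ and $z=\Phi^{-1}(1-\eta)\ge0$. Taking $x=-z-\theta$ and $\Delta=y+z$ yields
$$1-F_\theta(1-\eta)\ge e^{-2y^2-2z^2}(1-F_\theta(\tau))^2.$$
Since $\tau\le e^{-y^2/2}$ and $\eta\le e^{-z^2/2}$, this proves (5). ∎

Condition (5) is not specific to Gaussian shifts. For the alternatives $F(t)=t^a$ with $0<a<1$, we have $1-F(1-\eta)\ge a\eta$ and $1-F(\tau)\le a\log(1/\tau)$. So (5) holds for $\tau\le1/2$, with $r=1$ and $\kappa=\eta/\log(1/\tau)$.

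**Remark 4.7.** With the second envelope (3), Theorems 4.2 and 4.5 remain true for independent super-uniform null $p$-values. Given the non-null $p$-values, both the error event of the first envelope and the failure of the DKW bounds are decreasing in the null $p$-values. Their probabilities are therefore largest in the uniform case.

### 4.3 Size of the improvements

We now let $m\to\infty$, and take the second envelope to be $W^{\rm loc}$ at the level prescribed by each theorem.

**Assumption 1.** All non-null $p$-values have distribution function $F_\mu$, for a fixed $\mu>0$. There are at least $\rho m$ nulls and at least $\rho m$ non-nulls, for a fixed $\rho>0$. The number of regions satisfies $K\log m=o(m)$.

This assumption is used only to measure the gain, and the procedures do not know $\mu$ or $\rho$. Let $\mathcal S$ be the family of sets
$$\bigcup_{k=1}^K\{i\in R_k:p_i\le t_k\},\qquad t_1,\dots,t_K\in[0,1].$$
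It contains all unions of regions and all the sets $S_t=\{i:p_i\le t\}$, that is, all top-$k$ sets. We call a sequence of envelopes $\hat V$ *asymptotically tight* if
$$\max_{S\in\mathcal S}\big(\hat V(S)-V(S)\big)=o_{\mathbb P}(m).$$

**Theorem 4.8.** *Suppose that Assumption 1 holds.*

1. *Let $\alpha<1/2$. The envelope $\hat V^{\rm Si+}$ is asymptotically tight, and $\mathbb P(\hat\varepsilon\ge\varepsilon_0)\to1$ for some $\varepsilon_0>0$. For each $t\in(0,1]$ there is $c_t>0$ such that*
$$\mathbb P\big(\hat V^{\rm Si}(S_t)-\hat V^{\rm Si+}(S_t)\ge c_tm\big)\to1.$$
2. *For each $m$, let $\hat V$ be a symmetric monotone envelope of level $\alpha$ in the Gaussian model, and suppose that $\mathbb P(\hat d([m])\ge2)\to1$. Then its uniform improvement $\hat V^+$ from Corollary 4.6, with $\tau=m^{-2}$, is asymptotically tight. Suppose moreover that a deterministic union of regions $S^*$ contains at least $\rho m$ non-nulls, and that its complement contains at least $\rho m$ nulls. Then, for every $c<4\rho\,\Phi(-\mu/2)^2$,*
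$$\liminf_{m\to\infty}\mathbb P\big(\hat V(S^*)-\hat V^+(S^*)\ge cm\big)\ge1-\alpha.$$

The proof is in Appendix A.3.

The first part needs no spatial structure, since $K=1$ is allowed. Combined with Theorem 3.3, it shows that $\mathrm{op}_{\rm SAT}(\hat V^{\rm Si+})$ is admissible in the unrestricted model, never exceeds the Simes envelope, and is asymptotically tight.

The requirement of two discoveries in the second part is mild. It holds for any envelope at least as good as Bonferroni's, since $mF_\mu(\alpha/m)\to\infty$. It also holds for closed Fisher testing. Indeed, for some $\delta>0$, the sum of the $-\log p_i$ with its largest term removed exceeds $(1+\delta)m$ with probability tending to one, while the critical values are $m+O(\sqrt m)$.

**Example 4.9.** Split the hypotheses into two equal regions, and let one of them, $S^*$, be exactly the set of non-nulls. Take any envelope covered by the second part of Theorem 4.8. With probability at least $1-\alpha-o(1)$, its bound on the false discovery proportion of $S^*$ is at least $4\Phi(-\mu/2)^2-o(1)$. This is arbitrarily close to $1$ for small fixed $\mu$. The bound given by its uniform improvement tends to $0$.

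## 5 Conclusion

Strong coherence exhausts the logical consequences of an envelope. For independent $p$-values with unrestricted alternatives, admissibility requires exactly one thing more, namely that the conditional level be exhausted wherever logic allows. Closed Simes testing fails this requirement for $m\ge4$, at a cost that can be linear in $m$. In the Gaussian model, a linear cost is incurred under localized dense signal by every symmetric monotone envelope that reliably certifies two discoveries.

These results have limits. Any strict improvement of the Simes envelope must give up monotonicity in the $p$-values, by Proposition 3.6. The level recovered in Corollary 4.6 is very small, so that result mainly concerns large $m$. A small split of $\alpha$ would give the same first-order accuracy, although without uniform domination. Finally, we do not characterize the admissible envelopes of the Gaussian model, and our proofs do not cover dependent $p$-values.

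## A Deferred proofs

### A.1 Proof of Proposition 3.5

*Part 1.* Both $C_A$ and $D_A(q)$ are upper level sets of $u\mapsto\sum_{i\in A}g_i(u_i)$. They are nested, so Corollary 3.4 applies.

*Part 2.* For an increasing vector $t\in(0,1)^n$, let $C(t)=\{u:u_{(j)}\le t_j\text{ for some }j\}$. If $t_j>t'_j$ for some $j$, then $C(t)\setminus C(t')$ has positive volume: place $j$ points in $(t_j',t_j)$ and the others above $t_j\vee t'_n$. Hence $C(t)$ and $C(t')$ are nested up to a null set if and only if $t$ and $t'$ are comparable coordinatewise.

Take $A=[n]$ and put $s_{n+2}=1$. The global test rejects if and only if $N_A(s_j)+\mathbf 1\{q\le s_j\}\ge j$ for some $j$. For $q<s_1$, the set $D_A(q)$ is therefore the whole cube. For $q\in(s_r,s_{r+1})$ with $1\le r\le n+1$, it equals $C(s^r)$, where $s^r$ is $(s_1,\dots,s_{n+1})$ with its $r$-th entry deleted.

Admissibility makes $t$ comparable with each of $s^1\ge\dots\ge s^{n+1}$. If $t\ge s^1$, we are in the first case of the statement. Otherwise, let $r$ be the largest index with $t\le s^r$.

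If $r=n+1$, every $D_A(q)$ contains $C(t)$, and the global test has size at least $s_1+(1-s_1)\alpha>\alpha$. This is impossible. So $r\le n$ and $s^{r+1}\le t\le s^r$. These two vectors differ only in coordinate $r$, which gives the second case.

*Part 3.* Here $t_j=j\alpha/n$ and $s_j=j\alpha/(n+1)$. We never have $t_j=s_j$, and $t_j\ge s_{j+1}$ holds only for $j=n$. By Part 2, admissibility fails for $n\ge3$.

Now let $m\le3$. The condition of Corollary 3.4 is trivial for $A=[m]$. It holds for singletons, since both sets are intervals starting at $0$. It remains to treat $m=3$ and $|A|=2$. There $t=(\alpha/2,\alpha)$ is comparable with each of $(2\alpha/3,\alpha)$, $(\alpha/3,\alpha)$ and $(\alpha/3,2\alpha/3)$. ∎

### A.2 Proof of Lemma 4.1

Write $N=N_A$, $n'=n+k$ and $\tau=2(k+1)\alpha/n'$. Let $E_1$ and $E_2$ be the rejection events for $A$ and for $A\cup B$.

If $\tau\ge\alpha$, the entries of $p_B$ exceed $\alpha$. Then $E_2=\{\exists t>0:N(t)\ge n't/\alpha\}$. By (2), this event has probability $\alpha-\alpha k/n'$, which suffices.

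Assume now $\tau<\alpha$, and let
$$G=\{N(t)+k<n't/\alpha\text{ for all }t\in[\tau,1]\}.$$
Condition on $(N(t))_{t\ge\tau}$, which determines $G$. The $N(\tau)$ remaining points are independent and uniform on $(0,\tau]$. On $G$ we have $N(\tau)<n'\tau/\alpha-k\le n\tau/\alpha$, so (2) applies with both slopes $n/\alpha$ and $n'/\alpha$.

Consider the event that, on $(0,\tau]$, $N$ reaches the line of slope $n/\alpha$ but not the line of slope $n'/\alpha$. On $G$, its conditional probability is
$$\frac{\alpha N(\tau)}{\tau}\Big(\frac1n-\frac1{n'}\Big)=\frac{\alpha k}{n'}\cdot\frac{N(\tau)}{n\tau}.$$
When this event and $G$ both occur, $E_1$ occurs. The event $E_2$ does not, because $B$ contributes no point to $(0,\tau]$ and at most $k$ points afterwards. By exchangeability, for any fixed $i\in A$,
$$\mathbb P(E_1\setminus E_2)\ge\frac{\alpha k}{n'}\,\mathbb E\Big[\frac{N(\tau)}{n\tau}\mathbf 1_G\Big]=\frac{\alpha k}{n'}\,\mathbb P(G\mid p_i\le\tau).$$

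For $t\ge\tau$ we have $k+1\le n't/(2\alpha)$. So, given $p_i\le\tau$, the event $G$ holds as soon as $N_{A\setminus\{i\}}(t)<n't/(2\alpha)$ for all $t\in(0,1]$. By (2), this has probability $1-2\alpha(n-1)/n'\ge1-2\alpha$. Since $\mathbb P(E_1)=\alpha$, the lemma follows. ∎

### A.3 Proof of Theorem 4.8

Write $F=F_\mu$. We use the facts that $F(t)/t\to\infty$ as $t\to0$, and that $(1-F(s))/(1-s)\to0$ as $s\to1$. "With high probability" means with probability tending to one. We begin with the accuracy of the second envelope.

**Lemma A.1.** *Under Assumption 1, if $\varepsilon=\varepsilon(m)\le1/2$ satisfies $\log(1/\varepsilon)=O(\log m)$, then $W^{\rm loc}_\varepsilon$ is asymptotically tight.*

*Proof.* Let $n_k=V(R_k)$ and $\Delta_k=\sup_t|N_{R_k\cap\mathcal H_0}(t)-n_kt|$. Integrating the two-sided DKW inequality gives $\mathbb E\Delta_k\le2\sqrt{m_k}$.

Fix $s<1$, and let $L_k$ count the non-null $p$-values of $R_k$ above $s$. Then
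$$\zeta_k\le n_k+\frac{\Delta_k+L_k+\lambda\sqrt{m_k}}{1-s}.$$
For $S\in\mathcal S$ with thresholds $(t_k)$, choose $t=t_k$ in (3), and use $V(S\cap R_k)\ge n_kt_k-\Delta_k$. This gives
$$W^{\rm loc}_\varepsilon(S)-V(S)\le\frac1{1-s}\sum_{k=1}^K\big(2\Delta_k+2\lambda\sqrt{m_k}+L_k\big).$$
The right side does not depend on $S$. Its expectation is at most
$$\frac{(4+2\lambda)\sqrt{Km}}{1-s}+m\,\frac{1-F(s)}{1-s}.$$
Since $\lambda^2=O(\log m)$, the first term is $o(m)$. Divide by $m$, let $m\to\infty$, and then let $s\to1$. Markov's inequality concludes. ∎

*Part 1: the recovered level.* Choose $t_0>0$ with $\rho F(t_0)\ge3t_0/\alpha$. Then choose $\tau_0\in(0,t_0)$ with $F(\tau_0)\le t_0/\alpha$. The number of non-null $p$-values in $(\tau_0,t_0]$ is binomial, with mean at least $2mt_0/\alpha$.

A set not rejected by its Simes test contains at most $mt_0/\alpha$ of the $p$-values in $(0,t_0]$. Hence, with high probability,
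$$\hat d^{\rm Si}(S)\ge\frac{mt_0}{2\alpha}\qquad\text{for all }S\supseteq\{i:p_i>\tau_0\}.$$
Also $M\ge\rho m/2$ with high probability, since $\alpha<1/2$.

Let $c_0=\min\{t_0/(2\alpha),\rho\tau_0/(8\alpha)\}$ and $k=\lfloor c_0m\rfloor$. On these events, for large $m$, we have $2(k+1)\alpha/(M+1)\le\tau_0$, and therefore $\hat d^{\rm Si}(T_k)\ge k$. So $\hat\varepsilon\ge\varepsilon_0:=(1-2\alpha)\alpha c_0/2$ with high probability. In that case $\hat V^{\rm Si+}\le W^{\rm loc}_{\varepsilon_0}$, and Lemma A.1 gives tightness.

*Part 1: the gain.* Fix $t\in(0,1]$, and choose $0<c<\rho\min\{t/4,\,F(t)-F(t/2)\}$. With high probability there is a set $B$ of $\lfloor cm\rfloor$ non-nulls with $p$-values in $(t/2,t]$. Put
$$A=B\cup\{i\in\mathcal H_0:p_i>m^{-1/4}\}.$$
Only $o_{\mathbb P}(m)$ nulls are omitted, so $|A|\ge m_0$ with high probability.

For large $m$, $N_A$ vanishes on $(0,m^{-1/4}]$. By the DKW inequality, with high probability $N_{\mathcal H_0}(x)<3m_0x/2$ for all $x>m^{-1/4}$. Moreover $N_B(x)\le m_0x/2$ for all $x$, because $N_B$ vanishes on $(0,t/2]$ and $cm\le m_0t/4$. Thus
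$$N_A(x)<2m_0x\le|A|x/\alpha\qquad\text{for all }x>0,$$
and $A$ is not rejected by its Simes test. It follows that
$$\hat V^{\rm Si}(S_t)\ge|A\cap S_t|\ge V(S_t)+cm-o_{\mathbb P}(m).$$
Tightness of $\hat V^{\rm Si+}$ gives the claim with $c_t=c/2$.

*Part 2: tightness.* Hölder's inequality gives $F(t)\le e^{\mu^2}t^{2/3}$. By a union bound, all $p$-values exceed $\tau=m^{-2}$ with high probability. Hence, with high probability, $\hat d(\{i:p_i>\tau\})=\hat d([m])\ge2$ and $\hat V^+\le W^{\rm loc}_\varepsilon$. Here $\varepsilon=2\alpha\eta(\tau\eta)^4/m^2$ is a constant times a power of $m$, so Lemma A.1 applies.

*Part 2: the gain.* Let $f$ be the density of $F$, and let
$$\gamma=\int_0^1(f\wedge1)=2\Phi(-\mu/2).$$
Each $p$-value, null or not, can be generated independently as follows. With probability $\gamma$, draw it from the common density $(f\wedge1)/\gamma$. Otherwise, draw it from the normalized remainder of its own density.

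Form $\ell=\lceil\rho m\rceil$ disjoint pairs, each made of a non-null in $S^*$ and a null outside $S^*$. Let $\sigma$ be the permutation that swaps every pair whose two members were both drawn from the common density. The number $J$ of swapped pairs is binomial with parameters $\ell$ and $\gamma^2$.

Given the choices of components, the swapped coordinates are independent and identically distributed. So $p'=(p_{\sigma(i)})_{i\in[m]}$ has the same law as $p$. With probability at least $1-\alpha$, the envelope $\hat V_{p'}$ is therefore correct for $\mathcal H_0$. On that event, symmetry gives
$$\hat V_p(S^*)=\hat V_{p'}(\sigma(S^*))\ge|\sigma(S^*)\cap\mathcal H_0|=V(S^*)+J.$$
Finally, $J/m\to\rho\gamma^2$ in probability, and $\hat V^+(S^*)\le V(S^*)+o_{\mathbb P}(m)$ by tightness. The result follows. ∎
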